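# A Third-Order Consistent Majorizer for Unconstrained Problems That Can Be Minimized Globally in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how tight a majorizer can be if it must be minimized globally in polynomial time. For any $F:\mathbb R^n\to\mathbb R$ with an $L$-Lipschitz third derivative, we construct a consistent majorizer that exceeds $F$ by at most $O(n/\log n)L\|y-x\|^4$. Given rational Taylor coefficients, it can be minimized to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. The exponent 4 cannot be raised unless P = NP. Up to a constant, the best attainable dimension factor is the square of the best polynomial-time approximation ratio for cubic forms on the sphere. If $F$ is bounded below, the resulting inexact majorization-minimization method reaches in $O(1/\varepsilon)$ iterations a point $x$ with $F(y)\ge F(x)-\varepsilon-O(n/\log n)L\|y-x\|^4$ for all $y$. It also finds a gradient of norm at most $\eta$ in the optimal, dimension-free number $O(\eta^{-4/3})$ of iterations. Finally, we show that if $p$ is a cubic polynomial and $p+\sigma\|\cdot\|^4$ is nonnegative, then $p+(60n+41)\sigma\|\cdot\|^4$ is a sum of squares.

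## 1 Introduction

We study the unconstrained problem

$$\min\{F(x):x\in\mathbb R^n\},\tag{1}$$

where $n\ge2$ and the third derivative of $F$ is Lipschitz continuous with constant $L>0$. We assume neither convexity nor a bound on the lower derivatives.

A majorization-minimization (MM) method replaces $F$, at the current point $x$, by an upper bound $h(\cdot,x)$ and minimizes that bound. Beck and Pan [4] showed that global minimization of a *nonconvex* majorizer, even up to a relative error, leads to *strongly stationary* points. These can be much rarer than stationary points. A tighter majorizer gives a stronger condition but a harder subproblem, and in [4] the nonconvex subproblems are kept tractable by making them separable. We ask how far this trade-off can be pushed.

We say that $h$ has *error exponent* $q$, with constant $M$, if

$$F(y)\le h(y,x)\le F(y)+M\|y-x\|^q\quad\text{for all }x,y.\tag{2}$$

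A strongly stationary point $x$ then satisfies $F(y)\ge F(x)-M\|y-x\|^q$ for every $y$. For Lipschitz gradients, the descent lemma gives a tractable majorizer with $q=2$. For Lipschitz Hessians, the cubic regularization of Nesterov and Polyak [19] gives one with $q=3$. The natural candidate for $q=4$ leads to the subproblem

$$v_\sigma(p):=\min_d\{p(d)+\sigma\|d\|^4\},\qquad \deg p\le3.\tag{3}$$

This problem encodes the maximization of a cubic form on the sphere, which is NP-hard [17].

Problem (3) is regarded as the main obstacle to third-order methods; see [11] for a recent account. It is tractable in the convex case [18]. In the nonconvex case, the optimal evaluation bounds of [5, 9] do not count the cost of the subproblem, and the bounds for third-order optimality rely on global minimization of cubic models. Other methods make the model sos-convex [1, 21] or look for its local minimizers [6]. Semidefinite programming solves (3) exactly under additional assumptions, once $\sigma$ exceeds a threshold that depends on $p$ [22]. Approximation algorithms for inhomogeneous polynomials [13] measure their error against the whole range of the objective, so they need not give descent. Anandkumar and Ge [2] compute third-order critical points efficiently, but their condition is local and holds at every local minimizer. To our knowledge, no tractable majorizer with $q=4$ was known for this class of functions.

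Our main result, Theorem 1, computes in polynomial time a vector $d$ with

$$p(d)+\sigma\|d\|^4\le\min_y\{p(y)+\kappa\sigma\|y\|^4\}+\varepsilon,\qquad\kappa=O(n/\log n).\tag{4}$$

The only loss is in the regularization weight, and $\kappa$ does not depend on $p$, $\sigma$ or $\varepsilon$. This is enough for MM, because (4) says exactly that $d$ is an $\varepsilon$-minimizer of a consistent majorizer with $q=4$.

The paper proceeds as follows. Section 2 constructs the majorizer, and Section 3 shows how to minimize it. Section 4 analyzes the resulting inexact MM method. Section 5 gives limits on the exponent and on the dimension factor. It also shows that on a box the exponent cannot exceed 2 unless P = NP. Section 6 proves a dual, sum-of-squares version of (4) with $\kappa=60n+41$.

**Notations.** The norm $\|\cdot\|$ is Euclidean, and $H[s]=s^THs$ for a symmetric matrix $H$. A *cubic* is a polynomial of degree at most three, and $N(p)$ is the sum of the absolute values of its coefficients. For a cubic form $T$ we write $\|T\|=\max_{\|u\|\le1}T(u)$. The associated symmetric trilinear form is

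$$T[a,b,c]=\frac1{24}\sum_{i,j\in\{-1,1\}}ij\,T(a+ib+jc).\tag{5}$$

Algorithms take rational input, tolerances included. *Polynomial time* refers to its binary encoding length.

## 2 Consistent Majorizers with Quartic Error

### *2.1 Definition*

We recall the notions of [4] for a differentiable real-valued $F$.

**Definition 1.** A function $h:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is a **consistent majorizer** of $F$ if:

(A) $h(y,x)\ge F(y)$ for all $x,y$;

(B) $h(x,x)=F(x)$ for all $x$;

(C) $h(\cdot,x)$ is directionally differentiable and has the same directional derivatives as $F$ at $x$;

(D) $h(y,\cdot)$ is upper semicontinuous.

Its **stationarity measure** is $S(x)=F(x)-\inf_yh(y,x)$, and $x$ is **strongly stationary** if $S(x)=0$. A point $y$ with $F(x)-h(y,x)\ge\gamma S(x)$ is an **approximate $\gamma$-vector** at $x$.

### *2.2 A Truncated Taylor Majorizer*

Put $\sigma=L/24$ and

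$$p_x(d)=\langle\nabla F(x),d\rangle+\tfrac12\nabla^2F(x)[d]+\tfrac16D^3F(x)[d,d,d].$$

Taylor's theorem gives

$$|F(x+d)-F(x)-p_x(d)|\le\sigma\|d\|^4,\qquad\|\nabla F(x+d)-\nabla p_x(d)\|\le4\sigma\|d\|^3.\tag{6}$$

For $\kappa\ge1$ define

$$h(y,x)=F(x)+\max\left\{p_x(y-x)+\sigma\|y-x\|^4,\ v_{\kappa\sigma}(p_x)\right\}.\tag{7}$$

The number $v_{\kappa\sigma}(p_x)$ will never have to be computed.

**Lemma 1.** *The function (7) is a consistent majorizer of $F$ with the following properties.*

1. *It satisfies (2) with $q=4$ and $M=(\kappa+1)\sigma$.*
2. *Its stationarity measure is the continuous function $S(x)=-v_{\kappa\sigma}(p_x)$, and*
$$F(y)\ge F(x)-S(x)-(\kappa+1)\sigma\|y-x\|^4\quad\text{for all }x,y.\tag{8}$$
3. *The point $x+d$ is an $\varepsilon$-minimizer of $h(\cdot,x)$ if and only if $p_x(d)+\sigma\|d\|^4\le v_{\kappa\sigma}(p_x)+\varepsilon$.*

*Proof.* Write $v=v_{\kappa\sigma}(p_x)\le0$. Property (A) follows from (6), and (B) from $v\le0$. The value $v_{\kappa\sigma}(p)$ is a finite concave function of the coefficients of $p$, hence continuous. This gives (D).

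As a maximum of two smooth functions, $h(\cdot,x)$ is directionally differentiable. If $v<0$, only the first term in (7) is active near $y=x$. If $v=0$, then $\nabla F(x)=0$ and $h(y,x)-F(x)=O(\|y-x\|^2)$. In both cases (C) holds.

Both terms of the maximum are at most $p_x(y-x)+\kappa\sigma\|y-x\|^4$, so (6) gives part 1. Since $v_\sigma(p_x)\le v$, the minimal value of $h(\cdot,x)$ is $F(x)+v$. Parts 2 and 3 follow. □

Restricting (3) to a line shows that a strongly stationary point satisfies $\nabla F(x)=0$ and

$$\left(D^3F(x)[u,u,u]\right)^2\le72\kappa\sigma\,\nabla^2F(x)[u]\quad\text{whenever }\|u\|=1.$$

This implies the third-order conditions of [2]. Unlike those conditions, strong stationarity can also exclude strict local minimizers.

*Example 1.* Let $b_1,\dots,b_n$ be an orthonormal basis, and let

$$F(x)=\sum_if(\langle b_i,x\rangle),\qquad f(s)=as^2-s^3+s^4,\qquad0<a<\frac1{4\kappa}.$$

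Here we may take $\sigma=1$. The function $f$ has three nondegenerate critical points: a local minimizer at $0$, a local maximizer, and a global minimizer. Hence $F$ has $2^n$ strict local minimizers, and every strongly stationary point is among them. If $\langle b_i,x\rangle=0$, then $p_x(sb_i)+\kappa s^4=s^2(a-s+\kappa s^2)$, which is negative at $s=1/(2\kappa)$. Thus only the global minimizer is strongly stationary.

## 3 Global Minimization of the Majorizer

### *3.1 Cubic Forms on the Sphere*

**Definition 2.** Let $\alpha=\alpha(n)$ be a positive integer computable in time polynomial in $n$. An **$\alpha$-routine** is a deterministic algorithm that, given a rational cubic form $T$ on $\mathbb R^n$, returns a rational $w$ with $\|w\|\le1$ and $T(w)\ge\|T\|/\alpha$.

There is an elementary polynomial-time routine with $\alpha=O(\sqrt n)$ [12]. One of the matrices $T[e_i,\cdot,\cdot]$ has an eigenvalue of modulus at least $\|T\|/\sqrt n$. For an approximate unit eigenvector $u$, formula (5) shows that one of the vectors $\pm(e_i\pm u\pm u)/3$ has value at least $\frac29|T[e_i,u,u]|$. So [20] gave a deterministic polynomial-time routine with $\alpha=O(\sqrt{n/\log n})$.

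### *3.2 Cubics over a Ball*

The key step is that the minimal value of a cubic over a ball can be matched inside a ball that is $O(\alpha)$ times larger.

**Proposition 1.** *Suppose a polynomial-time $\alpha$-routine is available, and let $t=288\alpha$. Given a rational cubic $p$ and rationals $r,\tau>0$, let $p^*=\min_{\|y\|\le r}p(y)$. One can compute in polynomial time a rational $d$ for which one of the following holds:*

*(a) $\|d\|\le r$ and $p(d)\le p^*+\tau$;*

*(b) $\|d\|\le13tr$ and $p(d)\le p^*-t^2\tau/2$.*

The algorithm compares the cubic part with the curvature at every scale. If the cubic part is large at some scale, a long step goes below $p^*$. Otherwise $p$ lies between two similar convex quadratics on the entire ball, and one convex step halves the optimality gap.

Several ingredients have precedents. Turning a failed convexity test into descent is the principle of [7]. The third derivative is compared with the Hessian in [2], and for convex problems in [18]. Linear convergence from two proportional quadratic bounds is used in [14].

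After replacing $p$ by $p(r\,\cdot)-p(0)$, we may assume that $r=1$ and $p(0)=0$.

**Algorithm 1.** *Minimization of a cubic over an enlarged ball.*

- Let $J\ge0$ be the least integer with $\delta_0:=2^J\tau\ge12N(p)$. Set $d=0$ and $\delta=\delta_0$.
- While $\delta>\tau$, expand $p(d+s)-p(d)=\langle g,s\rangle+H[s]+T(s)$ into homogeneous parts and do the following.
  1. If $H+\frac\delta{32}I\not\succeq0$, find $u$ with $H[u]<-\frac\delta{32}\|u\|^2$ and $6\le\|u\|\le12$. Return the better of $d\pm tu$.
  2. For each $D\in\{\delta,2\delta,\dots,\delta_0\}$, put $A_D=H+\frac D{16}I$ and find a square matrix $P_D$ with
  $$2DI\preceq P_D^TA_DP_D\preceq4DI.$$
  Apply the $\alpha$-routine to $T\circ P_D$, and let $u_D=P_Dw$ for its output $w$. If $T(u_D)>D/(24\alpha)$, return the better of $d-tu_D$ and $d+tu_D/2$.
  3. Put $Q(s)=H[s]+\frac\delta{32}\|s\|^2$. Find $s$ that minimizes the convex function
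  $$U(s)=\langle g,s\rangle+\tfrac{13}{12}Q(s)$$
  over $\|d+s\|\le1$ to within $\delta/8$. Replace $d$ by $d+s$, with each coordinate rounded toward zero to a multiple of $2^{-J-3}$. Halve $\delta$.
- Return $d$.

*Proof of Proposition 1.* We show that the algorithm maintains

$$\|d\|\le1,\qquad p(d)-p^*\le\delta.\tag{9}$$

This holds initially because $|p|\le N(p)$ on the unit ball. It gives (a) if the loop runs to its end. Assume that (9) holds at the start of a pass.

**Case 1. Step 1 returns.** Then $H[u]<-\delta$. The odd terms cancel in the average of $p(d+tu)$ and $p(d-tu)$, so the returned value is at most $p(d)-t^2\delta$.

**Case 2. Step 2 returns.** Since Step 1 did not return and $D\ge\delta$, we have $A_D\succeq\frac D{32}I$. The inequality $A_D[u_D]\le4D$ therefore gives $H[u_D]\le4D$ and $\|u_D\|\le\sqrt{128}<12$. Using $T(u_D)>12D/t$, we obtain

$$\tfrac13p(d-tu_D)+\tfrac23p(d+tu_D/2)-p(d)=\tfrac{t^2}2H[u_D]-\tfrac{t^3}4T(u_D)\le-t^2D\le-t^2\delta.$$

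In Cases 1 and 2 the output has norm at most $1+12t\le13t$. By (9), its value is at most $p^*-(t^2-1)\delta\le p^*-t^2\tau/2$. Hence (b) holds.

**Case 3. Step 3 is reached.** Then $Q\ge0$, and $\|T\circ P_D\|\le D/24$ for every $D$ in the list.

Fix $s$ with $\|s\|\le2$. Expanding each monomial of $p$ gives $|H[s]|\le3N(p)\|s\|^2\le\delta_0$. Let $D$ be the smallest listed value with $H[s]\le D$. Either $D=\delta$ or $D<2H[s]$, so $D\le\delta+2Q(s)$. Moreover $A_D[s]\le5D/4$, so $\|P_D^{-1}s\|\le1$. It follows that

$$|T(s)|\le\frac D{24}\le\frac{\delta+2Q(s)}{24}.$$

Since $Q(s)-\delta/8\le H[s]\le Q(s)$, every $s$ with $\|s\|\le2$ satisfies

$$\langle g,s\rangle+\tfrac{11}{12}Q(s)-\tfrac\delta6\ \le\ p(d+s)-p(d)\ \le\ U(s)+\tfrac\delta{24}.\tag{10}$$

Let $d+s^*$ minimize $p$ over the unit ball, and put $G=p(d)-p^*\le\delta$. The vector $\frac{11}{13}s^*$ is feasible in Step 3, and the left inequality in (10) gives

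$$U\left(\tfrac{11}{13}s^*\right)=\tfrac{11}{13}\left(\langle g,s^*\rangle+\tfrac{11}{12}Q(s^*)\right)\le\tfrac{11}{13}\left(\tfrac\delta6-G\right).$$

By the right inequality in (10), the computed $s$ satisfies

$$p(d+s)-p^*\le G+\tfrac{11}{13}\left(\tfrac\delta6-G\right)+\tfrac\delta8+\tfrac\delta{24}\le\tfrac6{13}\delta.$$

Rounding toward zero stays in the ball and changes $p$ by at most $3N(p)2^{-J-3}\le\tau/32$. Since $\frac6{13}+\frac1{32}<\frac12$, property (9) holds for the next pass.

It remains to bound the running time. There are at most $J$ passes, each with at most $J+1$ calls to the routine, and the coordinates of the iterates have $O(J+1)$ bits. Symmetric Gaussian elimination performs the test in Step 1 and supplies a rational $u$. It also gives $A_D=R^T\Lambda R$ with $R$ rational and $\Lambda$ positive diagonal. We take $P_D=R^{-1}\operatorname{diag}(\pi_i)$, with rationals $\pi_i$ such that $2D\le\Lambda_{ii}\pi_i^2\le4D$. Step 3 is an approximate convex quadratic minimization over a ball. All these operations take polynomial time [10]. □

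### *3.3 The Regularized Subproblem*

**Theorem 1.** *Suppose a polynomial-time $\alpha$-routine is available, and let $\kappa=10^{11}\alpha^2$. Given a rational cubic $p$ and rationals $\sigma,\varepsilon>0$, one can compute in polynomial time a rational $d$ with*

$$p(d)+\sigma\|d\|^4\le v_{\kappa\sigma}(p)+\varepsilon.$$

*In particular, for some $\kappa=O(n/\log n)$, an $\varepsilon$-minimizer of the majorizer (7) can be computed in polynomial time from rational $p_x$ and $\sigma$.*

*Proof.* We may assume that $p(0)=0$ and $N:=N(p)>0$. Let $y$ attain $v_{\kappa\sigma}(p)\le0$. Since $|p(y)|\le N\max\{\|y\|,\|y\|^3\}$, we have $\|y\|\le R:=\max\{1,N/\sigma\}$.

Put $r_0=\min\{1,\varepsilon/N\}$. For $r=2r_0,4r_0,\dots$, up to the first value exceeding $R$, apply Proposition 1 with $\tau=2\cdot13^4t^2\sigma r^4$. Among these polynomially many outputs and the origin, return one with the least value of $p+\sigma\|\cdot\|^4$.

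If $\|y\|\le r_0$, then $v_{\kappa\sigma}(p)\ge-\varepsilon$ and the origin suffices. Otherwise $r/2<\|y\|\le r$ for one of the radii, and for this radius $p^*\le p(y)$.

In case (b) we have $\sigma\|d\|^4\le t^2\tau/2$, so $p(d)+\sigma\|d\|^4\le p(y)\le v_{\kappa\sigma}(p)$. In case (a),

$$p(d)+\sigma\|d\|^4\le p(y)+\tau+\sigma r^4\le p(y)+16(2\cdot13^4t^2+1)\sigma\|y\|^4\le v_{\kappa\sigma}(p).$$

The last assertion follows from Lemma 1 and the routine of [20]. □

We have not tried to optimize the absolute constant, which is far too large for practical use. Section 6 gives a different construction with $\kappa=60n+41$.

## 4 The Inexact Majorization-Minimization Method

### *4.1 The General Scheme*

Since the Hessian may be large, a small value of $S(x)$ does not force a small gradient at $x$. The next lemma, proved in the appendix, finds either further descent or a small gradient nearby. Its constants do not depend on $n$.

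**Lemma 2.** *Given a rational cubic $p$ with $p(0)=0$ and rationals $\sigma,r>0$, one can compute in polynomial time a rational $d$ for which one of the following holds:*

*(a) $p(d)+\sigma\|d\|^4\le-\sigma r^4$;*

*(b) $\|d\|\le0.3r$, $\|\nabla p(d)\|\le63\sigma r^3$ and $\nabla^2p(0)\succeq-6\sigma r^2I$.*

To give a meaning to running times, we assume in this section that $L$ is rational and that the first three derivatives of $F$ are rational at rational points. We fix $\kappa=O(n/\log n)$ as in Theorem 1.

**Algorithm 2.** *Third-order inexact MM for problem (1).*

- Input: a rational point $x^0$ and a rational $r>0$. Set $\varepsilon=\sigma r^4$.
- For $k=0,1,\dots$, let $m_k=p_{x^k}+\sigma\|\cdot\|^4$ and do the following.
  1. Compute $d$ by applying Theorem 1 to $p_{x^k}$ with tolerance $\varepsilon$.
  2. If $m_k(d)>-\varepsilon$, replace $d$ by the output of Lemma 2 for $p_{x^k}$.
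  3. If $m_k(d)\le-\varepsilon$, set $x^{k+1}=x^k+d$. Otherwise return $x=x^k$ and $z=x^k+d$.

### *4.2 Convergence Analysis*

**Theorem 2.** *Suppose that $\Delta:=F(x^0)-\inf F$ is finite. Then Algorithm 2 has the following properties.*

1. *Each $x^{k+1}$ is an approximate $\frac12$-vector at $x^k$ for the majorizer (7).*
2. *It stops within $\Delta/\varepsilon+1$ iterations. Each iteration evaluates the first three derivatives once and takes time polynomial in the encoding length of $x^k$, $p_{x^k}$, $\sigma$ and $r$.*
3. *The output $x$ satisfies $S(x)<2\varepsilon$, and*
$$F(y)\ge F(x)-2\varepsilon-(\kappa+1)\sigma\|y-x\|^4\quad\text{for all }y\in\mathbb R^n.$$
4. *The outputs satisfy $\|z-x\|\le0.3r$, $\|\nabla F(z)\|\le64\sigma r^3$ and $\nabla^2F(x)\succeq-6\sigma r^2I$.*

*Proof.* By Lemma 1 and Theorem 1, the vector computed in Step 1 satisfies $S(x^k)\le-m_k(d)+\varepsilon$. Thus $S(x^k)<2\varepsilon$ whenever Lemma 2 is called. This happens in the last iteration, so (8) gives part 3.

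Suppose a step $d$ is accepted, and put $\Gamma=-m_k(d)\ge\varepsilon$. If $d$ comes from Step 1, then $S(x^k)\le\Gamma+\varepsilon\le2\Gamma$. If it comes from Step 2, then $S(x^k)<2\varepsilon\le2\Gamma$. Therefore

$$F(x^k)-h(x^{k+1},x^k)=\min\{\Gamma,S(x^k)\}\ge\tfrac12S(x^k),$$

which is part 1. By (6), $F(x^k)-F(x^{k+1})\ge\Gamma\ge\varepsilon$. Together with Theorem 1 and Lemma 2, this gives part 2. At termination, alternative (b) of Lemma 2 holds, and part 4 follows from (6). □

*Remark 1.* Given $\eta>0$, choose $r$ with $\eta/2\le64\sigma r^3\le\eta$. Then $\|\nabla F(z)\|\le\eta$ after $O(1+\Delta L^{1/3}\eta^{-4/3})$ iterations. This is the evaluation bound of [5], which is optimal among dimension-free bounds [8]. Here the work per iteration is also polynomial in $\log(1/\eta)$.

*Remark 2.* If the algorithm is repeatedly restarted from its output $x$ with $r$ halved, then $S\to0$ along the outputs. Since $S$ is continuous, all their accumulation points are strongly stationary.

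## 5 Limits on Tractable Majorizers

The following limits apply to every majorizer satisfying (2), and to every fixed relative accuracy. Parts 2 and 3 adapt the classical argument of Murty and Kabadi [16]; see also [2].

**Theorem 3.** *Fix a rational $\gamma\in(0,1]$. Suppose that every $F$ in some class has a majorizer satisfying (2). Suppose also that, given $F$ and a rational $\varepsilon>0$, one can compute in polynomial time a rational $y$ with*

$$F(0)-h(y,0)\ge\gamma S(0)-\varepsilon.$$

1. *Let the class consist of the functions $p+\|\cdot\|^4$ with $p$ a rational cubic, for which $\sigma=1$. Let $q=4$, and let $M=M(n)$ be a positive integer computable in time polynomial in $n$. Then there is a polynomial-time $\alpha$-routine with $\alpha=\lceil4\sqrt{M+1}\,\rceil$.*
2. *Let the class consist of the rational quartic forms. If $q>4$ is fixed and $\log M$ is polynomially bounded in the input length, then P = NP.*
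3. *Let the class consist of the rational quadratic forms on $[0,1]^n$, extended by $+\infty$. If $q>2$ is fixed and $\log M$ is polynomially bounded in the input length, then P = NP.*

*Proof.* All the functions used below vanish at the origin. By (2), the computed point satisfies

$$F(y)\le\gamma\left(F(z)+M\|z\|^q\right)+\varepsilon\quad\text{for every }z.\tag{11}$$

1. Let $T\ne0$ be a cubic form. For a rational $a>0$, run the algorithm on

$$F_a(d)=a^2\|d\|^2-T(d)+\|d\|^4,\qquad\varepsilon=\frac{\gamma a^4}{2(M+1)}.$$

Call $a$ *successful* if $F_a(y)<0$. In that case $T(y)>2a\|y\|^3$.

Suppose that $3a\sqrt{M+1}\le\|T\|$. Let $z$ be a maximizer of $T$ on the sphere of radius $a/\sqrt{M+1}$. Then $F_a(z)+M\|z\|^4\le-a^4/(M+1)$, so $a$ is successful by (11).

Try $a=N(T),N(T)/2,\dots$ until the first success. By (5), $\|T\|\le N(T)\le\frac92n^3\|T\|$, so $O(\log(nM))$ trials suffice. At the first success we have $2a\ge\|T\|/(3\sqrt{M+1})$. Multiply $y$ by a positive rational to bring its norm into $[0.91,1]$. Since $0.91^3>3/4$, the resulting vector has value at least $\|T\|/(4\sqrt{M+1})$.

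2. Let a graph on $n$ vertices have adjacency matrix $A$ and stability number $\nu$, and let $k$ be a positive integer. Put $B=k(I+A)-\mathbf1\mathbf1^T$. The Motzkin–Straus theorem [15] states that the minimum of $(I+A)[w]$ over the unit simplex is $1/\nu$. The minimum of $B[w]$ there is therefore $k/\nu-1$.

Let $F(x)=B[(x_1^2,\dots,x_n^2)]$. If $\nu\le k$, then $F\ge0$. If $\nu>k$, then $F(u)\le-1/n$ for some unit vector $u$. Choose a rational $\lambda\in(0,1]$ of polynomial encoding length with $M\lambda^{q-4}\le1/(2n)$, and set $\varepsilon=\gamma\lambda^4/(4n)$. Taking $z=\lambda u$ in (11) shows that $F(y)<0$ if and only if $\nu>k$. This decides an NP-complete problem.

3. Repeat the last argument with $F(x)=B[x]$ on the box, with $u$ in the unit simplex, and with the exponent 2 in place of 4. □

Theorem 1 and part 1 of Theorem 3 give reductions in both directions between the ratio $\alpha$ and the factor $M/\sigma=\Theta(\alpha^2)$. Any improvement in the order $n/\log n$ would therefore improve the ratio of [20].

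A bounded factor is impossible under the exponential time hypothesis. Under that hypothesis, the norm $\|A\|_{2\to4}$ of a matrix has no polynomial-time constant-factor approximation [3]. The cubic form $T(x,w)=\sum_iw_i(Ax)_i^2$ has norm $\frac2{3\sqrt3}\|A\|_{2\to4}^2$, so a polynomial-time routine with bounded $\alpha$ would provide one.

## 6 A Dual Approach by Sums of Squares

In [4], inexact steps for convex majorizers are certified by strong duality. The following theorem is a counterpart for the nonconvex problem (3). In contrast with the exactness result of [22], the required increase of the regularization weight is a factor that depends only on $n$.

**Theorem 4.** *Let $p$ be a cubic on $\mathbb R^n$ and let $\sigma>0$. If $p+\sigma\|\cdot\|^4$ is nonnegative, then $p+(60n+41)\sigma\|\cdot\|^4$ is a sum of squares.*

The proof replaces a dual functional by a probability distribution with exactly the same first three moments.

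**Lemma 3.** *Let $\mathcal L$ be a linear functional on the polynomials of degree at most four in $d\in\mathbb R^n$. Suppose that $\mathcal L(1)=1$ and that $\mathcal L(f^2)>0$ for every nonzero $f$ of degree at most two. Then there is a finitely supported random vector $X$ such that $\mathbb Ep(X)=\mathcal L(p)$ for every cubic $p$, and*

$$\mathbb E\|X\|^4\le(60n+41)\,\mathcal L(\|d\|^4).$$

*Proof.* Let $\mu=\mathcal L(d)$ and $u=d-\mu$. After an orthogonal change of coordinates, $\mathcal L(uu^T)=\operatorname{diag}(s_1,\dots,s_n)$ with $s_1\ge\dots\ge s_n>0$. Put

$$C_{ijk}=\mathcal L(u_iu_ju_k),\qquad B=\sum_{i,j,k}\frac{C_{ijk}^2}{s_k},\qquad R=\mathcal L(\|d\|^4),\qquad R_0=\mathcal L(\|u\|^4).$$

**Bounds on the moments.** We use the inner product $\mathcal L(fg)$ on polynomials of degree at most two. The polynomials $1$ and $u_k/\sqrt{s_k}$ are orthonormal. Bessel's inequality for each $u_iu_j$, and the Cauchy–Schwarz inequality for $\|u\|^2$ and $1$, give

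$$\sum_is_i^2+B\le R_0,\qquad\Big(\sum_is_i\Big)^2\le R_0.\tag{12}$$

Next, write $\|u\|^2=(\|d\|^2-\|\mu\|^2)-2\langle\mu,u\rangle$. The first term has squared norm $R-2\|\mu\|^2\mathcal L(\|d\|^2)+\|\mu\|^4\le R$. The second has norm at most

$$2\|\mu\|\Big(\sum_is_i\Big)^{1/2}\le\|\mu\|^2+\sum_is_i=\mathcal L(\|d\|^2)\le\sqrt R.$$

Hence $R_0\le4R$.

**Decomposition of the third moments.** Grouping the monomials by their largest index gives

$$c(z):=\sum_{i,j,k}C_{ijk}z_iz_jz_k=\sum_kz_kA_k[z].$$

Here $A_k$ is symmetric and supported on the first $k$ coordinates. Its entry $(i,j)$ is $3C_{ijk}$ divided by the number of occurrences of $k$ in $(i,j,k)$. In particular, $\sum_k\|A_k\|_F^2/s_k\le9B$.

Write $A_k=\sum_{j\le k}\lambda_{kj}b_{kj}b_{kj}^T$, where $b_{k1},\dots,b_{kk}$ is an orthonormal basis of $\operatorname{span}(e_1,\dots,e_k)$. The identity $6ab^2=(a+b)^3+(a-b)^3-2a^3$ yields

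$$c(z)=\sum_l\theta_l\langle w_l,z\rangle^3,$$

where each pair $(k,j)$ contributes the three terms

$$(w_l,\theta_l)=(e_k+b_{kj},\ \lambda_{kj}/6),\quad(e_k-b_{kj},\ \lambda_{kj}/6),\quad(e_k,\ -\lambda_{kj}/3).$$

Assign to each of these three terms the number $\omega_l=s_k/(3n+2)$.

**The distribution.** Let the $\xi_l$ be independent, with $\xi_l$ the mean-zero variable supported on the two roots of $\xi^2=(\theta_l/\omega_l)\xi+\omega_l$. This equation gives

$$\mathbb E\xi_l^2=\omega_l,\qquad\mathbb E\xi_l^3=\theta_l,\qquad\mathbb E\xi_l^4=\theta_l^2/\omega_l+\omega_l^2.$$

Let $\Pi_k$ be the projection onto the first $k$ coordinates. The covariance of $\sum_l\xi_lw_l$ is

$$\frac1{3n+2}\sum_ks_k\left(3k\,e_ke_k^T+2\Pi_k\right).$$

This matrix is diagonal. By the ordering of the $s_k$, its $i$th entry is at most $s_i(3i+2(n-i+1))/(3n+2)\le s_i$. Fill each positive deficit with one more independent term, with $w_l=e_i$, $\theta_l=0$ and $\omega_l$ equal to that deficit.

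Let $V$ be the resulting sum and put $X=\mu+V$. Third moments of independent centered vectors add, so $\mathbb E\langle z,V\rangle^3=c(z)$. Thus $X$ matches $\mathcal L$ on all cubics.

**The fourth moment.** By independence,

$$\mathbb E\|V\|^4=\Big(\sum_is_i\Big)^2+2\sum_is_i^2+\sum_l(\mathbb E\xi_l^4-3\omega_l^2)\|w_l\|^4.$$

Since $\|e_k+b_{kj}\|^4+\|e_k-b_{kj}\|^4\le16$, the last sum is at most

$$\sum_{k,j}\frac{3n+2}{s_k}\left(\frac{16}{36}+\frac19\right)\lambda_{kj}^2\le(15n+10)B.$$

By (12), $\mathbb E\|V\|^4-R_0\le(15n+10)R_0$. Finally, $\|d\|^4-\|d-\mu\|^4$ is a cubic, so

$$\mathbb E\|X\|^4-R=\mathbb E\|V\|^4-R_0\le4(15n+10)R.\qquad\square$$

*Proof of Theorem 4.* Let $f=p+(60n+41)\sigma\|\cdot\|^4$. The sums of squares of degree at most four form a closed convex cone. If $f$ lies outside it, some linear functional $\mathcal L$ is nonnegative on the cone and has $\mathcal L(f)<0$. After adding a small multiple of the standard Gaussian expectation and normalizing, we may assume that $\mathcal L$ satisfies the hypotheses of Lemma 3. Then

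$$\mathcal L(f)\ge\mathbb E\left[p(X)+\sigma\|X\|^4\right]\ge0,$$

a contradiction. □

*Remark 3.* Let $\kappa=60n+41$, and let $\hat v(p)$ be the largest $\lambda$ for which $p+\kappa\sigma\|\cdot\|^4-\lambda$ is a sum of squares. Theorem 4 gives $v_\sigma(p)\le\hat v(p)\le v_{\kappa\sigma}(p)$, and $\hat v$ is concave. Lemma 1 therefore remains valid with $\hat v$ in place of $v_{\kappa\sigma}$. The stationarity measure of this majorizer is the optimal value of a semidefinite program of polynomial size. Every sum-of-squares decomposition feasible for that program certifies a global inequality of the form (8).

## Appendix - a Proof of Lemma 2

*Proof.* Replacing $p$ by $p(r\,\cdot)/(\sigma r^4)$, we may assume that $\sigma=r=1$. Write $p(d)=\langle g,d\rangle+H[d]+T(d)$ and $m=p+\|\cdot\|^4$.

To *test* a nonzero rational vector, minimize the univariate quartic $m$ on its span to within 1. If the value found is at most $-1$, return that point, which satisfies (a). Otherwise $m>-2$ on the span, and comparing $y$ with $-y$ gives

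$$|\langle g,y\rangle+T(y)|\le2+H[y]+\|y\|^4\quad\text{on the span.}\tag{13}$$

From now on, assume that no test returns.

If $H+3I\not\succeq0$, we test a vector witnessing this, and (13) is violated at norm one. Hence $H\succeq-3I$, which is the Hessian bound in (b). Put $A=H+103I\succeq100I$ and $\|y\|_A^2=A[y]$.

If $\|y\|_A\le100$, then $\|y\|^2\le100$, and the right side of (13) is at most $2+\|y\|_A^2$. Let $u$ lie on a tested line, with $\|u\|_A=1$. Taking $y=u$ and $y=100u$ gives

$$|\langle g,u\rangle+T(u)|\le3,\qquad|\langle g,u\rangle+10^4T(u)|\le100.02.$$

Consequently

$$|T(u)|\le1/97,\qquad|\langle g,u\rangle|\le3.02.\tag{14}$$

To test a *triple* $a,b,c$ of nonzero vectors, scale each by a rational so that its $A$-norm lies in $[0.99,1]$, and test the nonzero combinations appearing in (5). Since $4\cdot27/(24\cdot97\cdot0.99^3)<1/20$, it follows from (14) that

$$|T[a,b,c]|\le\tfrac1{20}\|a\|_A\|b\|_A\|c\|_A.\tag{15}$$

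This inequality is trivial if one of the three vectors is zero.

Let $G=p+103\|\cdot\|^2$ and $e(d)=-\frac12A^{-1}\nabla G(d)$. We start at $d_0=0$, write $e_j=e(d_j)$, and stop when $\|\nabla G(d_j)\|\le1$. If we do not stop at once, we test $e_0$. Since $\|e_0\|_A^2=-\frac12\langle g,e_0\rangle$, (14) gives $\|e_0\|_A\le1.51$.

In iteration $j$, compute $e'=e(d_j+e_j)$ and test the triple $2d_j+e_j,\ e_j,\ e'$. Then round $d_j+e_j$ to a point $d_{j+1}$ with

$$\|d_{j+1}-d_j-e_j\|_A\le0.01\|e_j\|_A,\qquad\|e(d_{j+1})-e'\|_A\le0.01\|e_j\|_A.$$

From $\nabla G(d)=g+2Ad+3T[d,d,\cdot]$ we get $\nabla G(d_j+e_j)=3T[2d_j+e_j,e_j,\cdot]$. Therefore

$$\|e'\|_A^2=-\tfrac32T[2d_j+e_j,e_j,e'].$$

If $\|d_j\|_A+\|e_j\|_A\le3$, then (15) gives $\|e'\|_A\le0.45\|e_j\|_A$, and so $\|e_{j+1}\|_A\le0.46\|e_j\|_A$. By induction,

$$\|e_j\|_A\le1.51\cdot0.46^j,\qquad\|d_j\|_A+\|e_j\|_A\le\frac{1.01\cdot1.51}{0.54}<3.$$

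Before termination we have $1<\|\nabla G(d_j)\|\le2\|A\|^{1/2}\|e_j\|_A$. Hence there are $O(\log\|A\|)$ iterations. The iterates stay in the unit ball, where the Lipschitz constant of $e(\cdot)$ is at most exponential in a polynomial of the input length. The same lower bound on $\|e_j\|_A$ therefore shows that one dyadic grid with polynomially many bits suffices for all the roundings.

At termination, $\|d_j\|\le\|d_j\|_A/10\le0.3$ and $\|\nabla p(d_j)\|\le1+206\cdot0.3<63$. Thus (b) holds. □
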